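# Sample Thresholds for Recovering Many Blocks of High Order Feature Interactions

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Factorized interaction models explain a response through $K$ blocks of about $s$ interacting features, hidden among $p$ candidates. We ask how many samples an efficient method needs to name the blocks when $K$, $s$ and $p$ all grow. We assume independent Gaussian features, Gaussian noise, disjoint blocks with coefficients of comparable size, and a known polynomial link shared by the blocks. For every such link of degree at least two we give an explicit threshold $n^*$, determined by which joint cumulants of the link and its argument vanish. A polynomial-time algorithm recovers all blocks exactly from $n^*\,\mathrm{polylog}(p)$ samples. Conversely, if $K$, $s$ and $n^*/n$ are at least $p^\delta$, then under an explicit prior no polynomial of degree $p^{\Omega(\delta)}$ predicts whether two features share a block appreciably better than a constant. The threshold can have arbitrarily many phases and fractional exponents. The same method gives matching algorithmic and low-degree thresholds for recovering the hidden subspace of a two-layer polynomial network with orthonormal dense weights, at every width from $p^{\delta}$ to $o(p)$.

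**Keywords:** High-order interactions; Sparse learning; Multi-index models; Low-degree polynomials

## 1. INTRODUCTION

Genes and proteins act in modules, and an interpretable model of a disease should say which features form each module. Purushotham, Min, Kuo and Ostroff [22] proposed the model FHIM for this purpose. It writes the interaction weights as a sum of $K$ sparse rank-one terms and reads the support of each factor as a block. It imposes no heredity constraint and is meant for data with more features than samples. Its theory, however, concerns a local minimizer and requires $p^5/n\to0$. This leaves open how many samples are needed to find the blocks efficiently.

For one block, much of the answer follows from work on single-index models. Two new effects appear when there are many. First, nonlinear transformations of the response become less useful, because they are applied to a sum of many terms. Second, main effects reveal the union of the blocks but not its partition. In this paper we determine how these effects combine, for Gaussian data and a common polynomial link.

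We make four contributions. (1) We give a formula $n^*(K,s,p)$ and an algorithm that recovers disjoint blocks at this sample size, up to logarithms, whenever $Ks\le p$. For $s<\sqrt p$ its running time is linear in $p$. (2) We prove a matching lower bound for low-degree polynomial estimators when $K$ and $s$ are large. (3) We extend both bounds to subspace recovery with dense orthonormal weights. (4) We show that the integer exponents in the formula can take any prescribed values at finitely many orders, so that no single exponent of the link describes the threshold.

Low-degree lower bounds are a standard form of evidence for computational hardness. They are unconditional, but they do not cover all polynomial-time algorithms.

## 2. RELATED WORK

Interaction selection often relies on heredity constraints [3], or on screening with the squared response [10]. Among factorized models, one quadratic block is sparse phase retrieval, for which thresholded gradient methods use about $s^2\log p$ samples [4]. Hao, Zhang and Cheng [13] give sufficient conditions for several cubic blocks.

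For one index, the information exponent of the link governs online gradient descent [2]. The generative exponent governs statistical query and low-degree methods [7], and [5] treats the sparse case. Extensions to a bounded number of indices appear in [6, 16]. These results do not determine the dependence on a growing $K$.

Two papers are closest to ours. Oko, Song, Suzuki and Wu [20] study sums of a growing number of ridge functions. They prove guarantees for gradient descent in terms of the information exponent, and statistical query lower bounds for specially constructed links. Defilippis, Krzakala, Loureiro and Maillard [8] study dense separable models with $n$ proportional to $p$, where the width grows after $p\to\infty$. They find that a noise sensitivity exponent controls the computational threshold. For even links it corresponds to our $r_2$. Gaps in this regime were studied earlier for committee machines [1]. We obtain matching bounds for every polynomial link, with width, sparsity and dimension growing at arbitrary polynomial rates.

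Our lower bound extends the cumulant method of Schramm and Wein [23] from additive Gaussian models to nonlinear regression. That method was applied to models with many communities in [17]. Cumulants under permutation priors were bounded in [9, 11], and we prove directly the bound that we need. Our algorithm uses known devices: partial traces [14], unfolding [19] and spectral projection with sample splitting [18].

Section 3 defines the model and the threshold, and Section 4 gives the algorithm. Section 5 states the theorems, Section 6 works out examples, and Section 7 concludes. Proofs are in the Appendix.

## 3. PROBLEM FORMULATION

We observe $n$ independent copies of $(x,y)\in\mathbb R^p\times\mathbb R$, where

$$y=\frac1{\sqrt K}\sum_{k=1}^K c_k\,\sigma(a_k^Tx)+\epsilon. \tag{1}$$

The $k$-th block is the support $S_k$ of $a_k$, and we write $W=\sum_k a_ka_k^T$. The choice $\sigma(z)=z^2-1$, $c_k=1$ gives the pairwise term of FHIM, centered and scaled. Higher powers give its higher-order terms. A linear term in $\sigma$ gives main effects aligned with the blocks.

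We use the following conditions.

**(C1)** $x\sim N(0,I_p)$ and $\epsilon\sim N(0,1)$ are independent. The link $\sigma$ is a fixed polynomial of degree $m\ge2$, with $E\sigma(z)=0$ for $z\sim N(0,1)$.

**(C2)** The $a_k$ are orthonormal, and $1/2\le|c_k|\le2$.

**(C3)** The blocks are disjoint, $Ks\le p$, and $1/2\le\sqrt s\,|a_{kj}|\le2$ for $j\in S_k$.

The learner knows $\sigma$, $K$ and $s$. Constants, including implicit ones, depend only on $\sigma$.

Define the joint cumulants $\kappa_{r,\ell}$ by the formal power series

$$\log E\,e^{\omega\sigma(z)+\theta z}=\sum_{r,\ell}\kappa_{r,\ell}\frac{\omega^r\theta^\ell}{r!\,\ell!}.$$

For $\ell\ge1$ let

$$r_\ell=\min\{r\ge1:\kappa_{r,\ell}\ne0\},$$

with $r_\ell=\infty$ if there is no such $r$. We have $\kappa_{1,\ell}=E[\sigma(z)He_\ell(z)]$, where $He_\ell$ is the Hermite polynomial. In particular $r_m=1$.

The lower convex hull of the points $(\ell,r_\ell)$ is the *Newton polygon* of the link. Its height at $\ell=2$ is

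$$\rho=\min\Big\{r_2,\ \min_{\ell\ge3}\frac{r_\ell+(\ell-2)r_1}{\ell-1}\Big\}.$$

The threshold is $n^*=\max\{n_1,n_2\}$, where

$$n_1=\min\Big\{K^{r_1}s,\ \ K^{\rho}p,\ \ \min_{\ell\ge2}K^{r_\ell}\min(s,\sqrt p)^\ell\Big\}, \tag{2}$$

$$n_2=\min_{\ell\ge2}K^{r_\ell}\,s\,\min(K,s)^{\ell-1}. \tag{3}$$

Terms with an infinite exponent are omitted. Since $r_m=1$, every minimum may be restricted to $\ell\le m$. Informally, $n_1$ is the cost of finding the relevant features and $n_2$ is the cost of dividing them into blocks.

## 4. OUR APPROACH

Cumulants add over independent terms, so every joint cumulant of $y$ and $x$ is a sum of rank-one tensors.

**PROPOSITION 4.1.** *Under (C1)–(C2), as formal power series,*

$$\log E\,e^{\omega y+\theta^Tx}=\frac{\omega^2+\|\theta\|^2}2+\sum_{r\ge1,\ \ell\ge0}\frac{\kappa_{r,\ell}\,\omega^r}{K^{r/2}\,r!\,\ell!}\sum_kc_k^r(a_k^T\theta)^\ell. \tag{4}$$

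*For each $\ell\le m$ with $r_\ell<\infty$, the tensor $T_\ell=\sum_kc_k^{r_\ell}a_k^{\otimes\ell}$ has a symmetric unbiased estimator $\hat T_\ell$ once $n$ exceeds a constant. It is an average of $\Theta(n)$ independent, identically distributed polynomials of bounded degree in the data. For every tensor $G$,*

$$\operatorname{Var}\langle G,\hat T_\ell\rangle\le C K^{r_\ell}\|G\|_F^2/n. \tag{5}$$

Put $\lambda_\ell=n^*/K^{r_\ell}$, and $\lambda_\ell=0$ if $r_\ell=\infty$. This is the signal-to-noise ratio of $\hat T_\ell$ at the threshold. The algorithm either reads the blocks from the entries of one tensor, or reduces a tensor to a matrix whose range is the span of the $a_k$. Each estimate uses its own batch of data, and five batches suffice. Below, $c$ is a small constant.

**Algorithm 1: Block Recovery from Cumulants**

Use the first case that applies.

1. *If $s<\sqrt p$ and $\lambda_\ell\ge s^\ell$ for some $2\le\ell\le m$:* keep feature $i$ if $|\hat T_\ell[i,\dots,i]|\ge cs^{-\ell/2}$. Join two kept features $i,j$ if $|\hat T_\ell[i,\dots,i,j]|\ge cs^{-\ell/2}$. Return the resulting groups.
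2. *If $\lambda_1\ge s$:* keep only the features with $|\hat T_1[i]|\ge cs^{-1/2}$. Take $\ell$ attaining (3), and let $\hat M$ be $\hat T_\ell$ contracted with $\hat T_1^{\otimes(\ell-2)}$ on the kept features.
3. *If $\lambda_\ell\ge p^{\ell/2}$ for some $2\le\ell\le m$:* take partial traces of $\hat T_\ell$ until its order is two or three. In the first case call the result $\hat M$. In the second, unfold two independent copies into $p\times p^2$ matrices $X,X'$, and let $\hat M$ be the symmetric part of $XX'^T$.
4. *Otherwise:* take $\ell\ge3$ attaining $\rho$, and let $\hat M$ be $\hat T_\ell$ contracted with $\hat T_1^{\otimes(\ell-2)}$.

In cases 2–4, let $\hat W$ project onto the $K$ eigenvectors of $\hat M$ with largest absolute eigenvalues. Form a fresh copy $\hat M'$, keeping the same $\hat T_1$, and put $b_i=\hat W\hat M'e_i$. Keep $i$ if $\|b_i\|^2\ge c/s$, and join $i,j$ if $|b_i^Tb_j|\ge c/s$.

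In case 4, $\hat T_1$ is too noisy to identify any feature and $\hat T_\ell$ is too noisy for case 3, yet the two succeed together. This is the source of the convex hull in (2).

## 5. THEORETICAL PROPERTIES

### 5.1 Exact Recovery above the Threshold

**THEOREM 5.1.** *There is a constant $C$ with the following property. Under (C1)–(C3), if $n\ge n^*(\log p)^C$, then Algorithm 1 returns exactly $\{S_1,\dots,S_K\}$ with probability tending to one as $p\to\infty$, uniformly in the other parameters. It uses $O(np^3)$ arithmetic operations, and $O(np+nK^2s^2)$ if $s<\sqrt p$.*

### 5.2 Low-Degree Hardness below the Threshold

Arrange $sN$ of the features in $s$ rows of length $N\ge K$. Label each row by an independent uniform permutation of $\{1,\dots,N\}$, and let $g_j$ be the label of feature $j$. Set $c_k=1$ and

$$a_{kj}=s^{-1/2}\eta_j\mathbf 1\{g_j=k\},\qquad k\le K.$$

Features outside the array have coefficient zero. We use two priors, both satisfying (C2)–(C3).

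- **Prior I:** $N=\lfloor p/s\rfloor$, and the $\eta_j$ are independent uniform signs.
- **Prior II:** $N=K$ and all $\eta_j=1$. Only the partition is unknown.

Two features in different rows share a block with probability $\mu=K/N^2$.

**THEOREM 5.2.** *There is a constant $C$ with the following property. Assume (C1), and let $D\ge2$ satisfy $D^C\le\min\{K,s,n^*/n\}$. Use Prior I if $n_1\ge n_2$, and Prior II otherwise. Fix features $i,j$ in different rows. Let $w$ be either the indicator that they share a block, or $sW_{ij}$. Then every polynomial $f$ of degree at most $D$ in the $n$ observations satisfies*

$$|\operatorname{Cov}(f,w)|\le\frac{\mu}{D}\sqrt{\operatorname{Var}f}.$$

*In particular, for the indicator, $E(f-w)^2\ge(1-D^{-2})\operatorname{Var}w$.*

If $K,s\ge p^\delta$, the two theorems match. Exact recovery is efficient at $n^*\,\mathrm{polylog}(p)$ samples, while polynomials of degree $p^{\delta/C}$ fail at $n^*p^{-\delta}$ samples.

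### 5.3 Dense Weights

Without (C3), model (1) is a two-layer network with $K$ orthonormal hidden units, and $W$ is the projection onto their span. Define

$$n^\circ=\max\Big\{\min\big\{K^{r_1-1}p,\ K^\rho p,\ \min_{\ell\ge2}K^{r_\ell}p^{\ell/2}\big\},\ \ \min_{\ell\ge2}K^{r_\ell}\,p\,\min(K,\sqrt p)^{\ell-2}\Big\}.$$

**THEOREM 5.3.** *There is a constant $C$ such that the following hold under (C1)–(C2) with $K\le p/2$.*

*(a) If $n\ge n^\circ(\log p)^C$, a polynomial-time estimator satisfies $\|\hat W-W\|_{op}\to0$ in probability as $p\to\infty$.*

*(b) Let $c_k=1$, and let $(a_1,\dots,a_K)$ be a uniformly random orthonormal frame. If $D\ge2$ and $D^C\le\min\{K,n^\circ/n\}$, then every matrix $F$ whose entries are polynomials of degree at most $D$ in the data satisfies*

$$E\|F-W\|_F^2\ge K-72(1+K^2/p).$$

The zero matrix has error $K$. Thus for $K\to\infty$ with $K=o(p)$, low-degree estimators below the threshold recover a vanishing fraction of the subspace.

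### 5.4 Attainable Exponents

**PROPOSITION 5.4.** *Every finite sequence of positive integers is an initial segment of $(r_1,r_2,\dots)$ for some link satisfying (C1).*

This strengthens the existence of the superorthogonal polynomials of [20], for which finitely many correlations $E[\sigma^rHe_\ell]$ all vanish.

## 6. EXAMPLES

Table 1 evaluates $n^*$ for $s\le\sqrt p$. Links are written up to an additive constant.

| Link | Relevant exponents | $n^*$ |
|---|---|---|
| $z^m$, $m$ even | $r_1=\infty,\ r_2=1$ | $Ks^2$ |
| $z+z^2$ | $r_1=r_2=1$ | $Ks\min(K,s)$ |
| $z^m$, $m\ge3$ odd | $r_1=r_3=1,\ r_2\ge2$ | $Ks\min(K,s)^2$ |
| $He_m$, $m\ge4$ even | $r_1=\infty,\ r_2=2,\ r_m=1$ | $\min(K^2s^2,\ Ks^m)$ |
| $He_m$, $m\ge3$ odd | $r_1=3,\ r_2=2,\ r_m=1$ | $\min(K^3s,\ K^2s^2,\ Ks^m)$ |

*Table 1: Thresholds for sparse blocks.*

The exponents follow from parity and the formula for $\kappa_{1,\ell}$. For $He_m$ with $m\ge3$ we also use $\kappa_{2,2}=E[He_m^2He_2]>0$ and $\kappa_{3,1}=3m\,E[He_m^2He_{m-1}]$, which is positive for odd $m$.

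**Heredity.** The first two rows compare pairwise blocks without and with aligned main effects. Main effects save a factor $s/K$ when $K<s$. They save nothing once $K\ge s$, although they still reveal all relevant features.

**Transforming the response.** For $K\ge s^m$ we have $n^*=Ks^k$, where $k\ge2$ is the lowest nonlinear Hermite degree of $\sigma$. With this many blocks, correlations with the untransformed response attain the threshold.

**Many phases.** For $K=s^\alpha$ with $\alpha\ge1$, we have $\log_sn^*=\min_{\ell\ge2}(\alpha r_\ell+\ell)$. By Proposition 5.4, this function of $\alpha$ can have arbitrarily many linear pieces.

**Dense networks.** For $\sigma=He_m$ with $m\ge3$ and $K\le\sqrt p$, we get $n^\circ=K^2p$ at every order $m$. For a link with $(r_1,r_2,r_3,r_4)=(5,5,5,1)$ and $K\le p^{3/8}$, we get $n^\circ=K^{11/3}p$.

## 7. CONCLUSIONS

For Gaussian data, a common polynomial link and many disjoint blocks, we found the sample size at which block recovery passes from low-degree hardness to polynomial time. We did the same for the span of dense orthonormal weights.

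Several questions remain: (i) overlapping blocks, correlated features and logistic responses; (ii) lower bounds without noise, which Lemma B.1 needs; (iii) the cost of separating dense units once their span is known.

# APPENDIX

We use two standard facts [15]. A polynomial $h$ of degree $k$ in independent standard Gaussians satisfies

$$E\|\nabla h\|^2\le k\,Eh^2,\qquad \|h\|_q\le(q-1)^{k/2}\|h\|_2\quad(q\ge2). \tag{6}$$

For bounded $k$ and large $p$, the second inequality gives

$$|h|\le(\log p)^{O(1)}\|h\|_2\quad\text{with probability at least }1-p^{-3}. \tag{7}$$

## A. PROOFS FOR SECTIONS 4 AND 5.1

**PROOF OF PROPOSITION 4.1.** The variables $a_k^Tx$, the component of $x$ orthogonal to their span, and $\epsilon$ are independent. Adding their cumulant series gives (4).

Define Hermite tensors by $e^{\theta^Tx-\|\theta\|^2/2}=\sum_b\langle\theta^{\otimes b},\mathcal H_b(x)\rangle/b!$. Then

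$$\log Ee^{\omega y+\theta^Tx}-\frac{\|\theta\|^2}2=\log\sum_{a,b}\frac{\omega^a}{a!\,b!}\big\langle\theta^{\otimes b},E[y^a\mathcal H_b(x)]\big\rangle.$$

Put $r=r_\ell$ and expand the logarithm. By (4), $K^{-r/2}\kappa_{r,\ell}T_\ell$ is a fixed linear combination of symmetrized products $\bigotimes_jE[y^{a_j}\mathcal H_{b_j}(x)]$, each with at most $r+\ell$ factors. Evaluating each factor on a separate observation gives an unbiased estimator from $r+\ell$ observations.

By orthogonality of Hermite polynomials, $\langle G,\bigotimes_j\mathcal H_{b_j}(x_j)\rangle$ has $L^2$ norm $O(\|G\|_F)$. Also $\|y\|_2=O(1)$. Hölder's inequality and (6) therefore bound the second moment of the estimator, paired with $G$, by $O(\|G\|_F^2)$. Average over disjoint groups of observations and multiply by $K^{r/2}/\kappa_{r,\ell}$. □

Say that a random tensor $X$ has *noise level* $v$ if $\operatorname{Var}\langle G,X\rangle\le v\|G\|_F^2$ for all $G$. Contraction with a fixed tensor $H$ multiplies the noise level by at most $\|H\|_F^2$.

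**LEMMA A.1.** *Let $X$ be a $d_1\times d_2$ matrix with noise level $v$, where $d_1\le d_2\le p^2$. Suppose $X$ is a sum of $n'\ge d_1$ independent, identically distributed matrices whose entries are Gaussian polynomials of bounded degree. Then, for large $p$,*

$$E\|X-EX\|_{op}^2\le d_2v(\log p)^{O(1)}.$$

**PROOF.** Write $Z=X-EX=\sum_jZ_j$ with centered summands. Tropp's inequality [24] states that

$$E\|Z\|_{op}^2\le C\log(d_1+d_2)\max\{\|EZZ^T\|_{op},\|EZ^TZ\|_{op}\}+C\log^2(d_1+d_2)\,E\max_j\|Z_j\|_{op}^2.$$

The first maximum is at most $d_2v$. Each entry of $Z_j$ has variance at most $v/n'$. Applying (6) with $q$ of order $\log(en')$ gives

$$E\max_j\|Z_j\|_F^2\le C(\log en')^{C}d_1d_2v/n'.$$

Since $n'\ge d_1$, this is at most $d_2v(\log p)^{O(1)}$. □

**PROOF OF THEOREM 5.1.** By (5), each $\hat T_\ell$ has noise level $\delta^2/\lambda_\ell$, where $\delta^2=O((\log p)^{-C})$. Choose $C$ so large that $\delta$ times each logarithmic factor below tends to zero. We apply (7) to $O(p^2)$ polynomials, so all resulting bounds hold together with probability $1-o(1)$.

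*Case 1.* The entry $T_\ell[i,\dots,i,j]$ has magnitude $\Omega(s^{-\ell/2})$ if some block contains both $i$ and $j$, where $i=j$ is allowed. Otherwise it is zero. All these entries are estimated with error $o(s^{-\ell/2})$, so the output is correct.

In the other cases let $d$ be the number of features in use, so that $d=p$ in cases 3 and 4. We show that, conditionally on a good $\hat T_1$ when one is used, $\hat M$ has the following properties:

- (i) its mean is $M=\sum_kw_ka_ka_k^T$, with every $|w_k|=\Theta(1)$;
- (ii) its noise level is $O(\delta^2/d)$;
- (iii) $\|\hat M-M\|_{op}\to0$ in probability.

In each case $d\ge Ks/4$ and $n^*=\Omega(d)$. Hence (iii) follows from (ii) and Lemma A.1, except for the unfolded estimator.

*Case 2.* Here $K\le s$. Otherwise $s<\sqrt p$, and $n^*\ge n_2$ would put us in case 1.

The entries of $\hat T_1$ have error $o(s^{-1/2})$. So the kept set is $\bigcup_kS_k$, and $Ks/4\le d\le4Ks$. On this set $\|\hat T_1\|^2=O(K)$, and $a_k^T\hat T_1=c_k^{r_1}+o(1)$ for all $k$. This gives (i). Since $\lambda_\ell\ge sK^{\ell-1}$, the noise level is $O(\delta^2K^{\ell-2}/\lambda_\ell)=O(\delta^2/d)$.

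*Case 3.* Each partial trace maps $a_k^{\otimes j}$ to $a_k^{\otimes(j-2)}$ and multiplies the noise level by at most $p$. For even $\ell$ this gives (i) and (ii).

For odd $\ell$, the matrices $X,X'$ have noise level $v=\delta^2p^{-3/2}$ and mean

$$X_0=\sum_kc_k^{r_\ell}a_k(a_k\otimes a_k)^T.$$

We have $\|X_0\|_{op}=O(1)$, and $M=X_0X_0^T$ satisfies (i). Write

$$XX'^T-M=(X-X_0)X_0^T+X(X'-X_0)^T.$$

The first term has noise level $O(v)$. The second, paired with $G$, has second moment at most $vE\|G^TX\|_F^2=O(v+p^2v^2)\|G\|_F^2$. This proves (ii).

Given $X$, the second term has noise level $v\|X\|_{op}^2$. Apply Lemma A.1 to both terms and to $X$. This gives

$$E\|XX'^T-M\|_{op}^2\le pv(1+p^2v)(\log p)^{O(1)}=o(1),$$

which proves (iii). Taking the symmetric part preserves all three properties.

*Case 4.* Since the earlier cases fail, $\lambda_1<s$ and $\lambda_j<\min(s,\sqrt p)^j$ for all $2\le j\le m$. Thus $n^*\ge n_1$ forces $n^*\ge K^\rho p$, with $\rho$ attained at some $\ell\ge3$. This means

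$$\lambda_\ell\lambda_1^{\ell-2}\ge p^{\ell-1}.$$

As $\lambda_\ell<p^{\ell/2}$, we get $\sqrt p<\lambda_1<s$. Hence $a_k^T\hat T_1=c_k^{r_1}+o(1)$, which gives (i). Also $\|\hat T_1\|^2=O(K+p/\lambda_1)=O(p/\lambda_1)$, because $K\le p/s$. The noise level is therefore $O(\delta^2(p/\lambda_1)^{\ell-2}/\lambda_\ell)=O(\delta^2/p)$.

*The last step.* By (i), (iii) and the Davis–Kahan theorem, $\|\hat W-W\|_{op}\to0$ in probability. The noise in $\hat M'$ is independent of $\hat W$, given $\hat T_1$. Apply (ii) and (7) along an orthonormal basis of the range of $\hat W$. For all $i$ this gives

$$\|\hat W(\hat M'-M)e_i\|=o(\sqrt{K/d})=o(s^{-1/2}).$$

The column $Me_i$ equals $w_ka_{ki}a_k$ for $i\in S_k$, and vanishes outside the blocks. Hence $\|b_i-Me_i\|=o(s^{-1/2})$. So $|b_i^Tb_j|$ is $\Omega(1/s)$ when a block contains both $i$ and $j$, and is $o(1/s)$ otherwise.

*Running time.* Each $\mathcal H_b(x)$ is a sum of boundedly many tensor products of $x$ and $I$. Contractions therefore reduce to inner products, and no tensor of order above three is stored. The cost is $O(np^3)$. If $s<\sqrt p$, only cases 1 and 2 occur. Screening then costs $O(np)$ and the remaining steps cost $O(nK^2s^2)$. □

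## B. PROOFS FOR SECTION 5.2

Let $Z=(x_i,y_i)_{i\le n}$ and $A=(a_1,\dots,a_K)$. Now $c_k=1$, and we write $T_\ell=\sum_ka_k^{\otimes\ell}$ for every $\ell\ge1$. Joint cumulants under the prior are denoted by $\operatorname{cum}$.

The first lemma replaces the additive structure used in [23]. Its constant does not depend on $n$, $p$ or $K$.

**LEMMA B.1.** *Under any prior on orthonormal frames, every polynomial $f$ of degree at most $D$ satisfies*

$$E\|\nabla^kf(Z)\|_F^2\le(CD^m)^k\,Ef(Z)^2\qquad\text{for all }k\ge1.$$

**PROOF.** It suffices to treat $k=1$ and fixed $A$. We then apply the result to partial derivatives and average over $A$.

Write $y_i=\psi(x_i)+\epsilon_i$. Then $F(x,\epsilon)=f(Z)$ is a Gaussian polynomial of degree at most $q=mD$. The chain rule gives

$$\partial_{y_i}f=\partial_{\epsilon_i}F,\qquad\nabla_{x_i}f=\nabla_{x_i}F-(\partial_{\epsilon_i}F)\nabla\psi(x_i).$$

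By orthonormality, $\|\nabla\psi(x)\|^2=K^{-1}\sum_k\sigma'(a_k^Tx)^2$. Its $L^{q+1}$ norm is $O(D^{m-1})$. By (6), $\|\partial_{\epsilon_i}F\|_{2+2/q}\le e\|\partial_{\epsilon_i}F\|_2$. Hölder's inequality now gives

$$E\big[(\partial_{\epsilon_i}F)^2\|\nabla\psi(x_i)\|^2\big]\le CD^{m-1}E(\partial_{\epsilon_i}F)^2.$$

Sum over $i$ and use $E\|\nabla F\|^2\le q\,EF^2$. □

Let $e_0=(i,j)$ be the fixed pair, and put $Y_0=w$. For tuples $e_1,\dots,e_q$ of features in the array, with $q\ge1$, put

$$Y_b=s^{|e_b|/2}\,T_{|e_b|}[e_b].$$

Each $Y_b$ is a product of signs times the indicator that all features of $e_b$ have the same label and that this label is at most $K$. Let $t$ be the total length of $e_0,\dots,e_q$. View these tuples as the edges of a hypergraph with $v$ distinct vertices and $\gamma$ connected components.

**LEMMA B.2.** *Under either prior, $|\operatorname{cum}(Y_0,\dots,Y_q)|\le t^{Ct}KN^{-v}$ for an absolute constant $C$.*

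**PROOF.** Since $|Y_b|\le1$, the moment-cumulant formula bounds the left side by $t^t$. This suffices if $N\le2t^3$, so assume $N>2t^3$.

Put $Q=q+1\le t$ and $\zeta=e^{2\pi\sqrt{-1}/Q}$. Take $Q$ independent copies of the labels and signs. Good's formula [12] is

$$\operatorname{cum}(Y_0,\dots,Y_q)=\frac1Q\,E\prod_{b=0}^q\sum_{a=1}^Q\zeta^aY_b^{(a)}.$$

It holds because the inner sums have vanishing joint cumulants of all orders below $Q$.

A *collision* occurs when two vertices in one row have the same label in one copy. The labels of the $v$ vertices in the $Q$ copies are distributed as independent uniform labels conditioned on having no collision. The conditioning event has probability at least $1-Qv^2/(2N)\ge1/2$. Write $E_0$ for expectation under independent labels.

For a component $\alpha$, let $G_\alpha$ be the product of the sums $\sum_a\zeta^aY_b^{(a)}$ over its edges, times the indicator of no collision inside $\alpha$. Let $J_{\alpha\beta}$ indicate a collision between components $\alpha$ and $\beta$. Then

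$$|\operatorname{cum}(Y_0,\dots,Y_q)|\le2\,\Big|E_0\prod_\alpha G_\alpha\prod_{\alpha<\beta}(1-J_{\alpha\beta})\Big|.$$

Expand the last product as a sum over graphs $\Gamma$ on the $\gamma$ components. If $\Gamma$ is disconnected, the expectation factors over its connected pieces. Consider one piece, containing $u$ of the hypergraph edges, so that $0<u<Q$. Cyclically shifting the copies preserves the law of its labels and signs, and multiplies its factor by $\zeta^{u}\ne1$. That factor has mean zero, so only connected graphs contribute.

Penrose's tree-graph inequality [21] states that, for $J_{\alpha\beta}\in\{0,1\}$,

$$\Big|\sum_{\Gamma\text{ connected}}\ \prod_{\alpha\beta\in\Gamma}(-J_{\alpha\beta})\Big|\le\sum_{\Gamma\text{ tree}}\ \prod_{\alpha\beta\in\Gamma}J_{\alpha\beta},$$

where both sums run over graphs on all $\gamma$ components. Now choose a tree, a collision witnessing each of its edges, and a copy $a_b$ for each $b$. There are at most $t^{Ct}$ choices. For each choice it remains to bound the probability that these collisions occur and that every $Y_b^{(a_b)}$ is nonzero.

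This event imposes equalities between labels. When the copy indices are forgotten, the equalities connect all $v$ vertices. Select $v-1$ of them that form a spanning tree on the vertices. With the copy indices restored they form a forest, so they hold with probability $N^{-(v-1)}$. Conditionally on them, each label is still uniform. The further requirement $g_i^{(a_0)}\le K$ contributes a factor $K/N$. □

**LEMMA B.3.** *Let $B=\max(1,s/N)$, $L=\ell_1+\dots+\ell_q$ and $t=L+2$. Under either prior,*

$$\|\operatorname{cum}(w,T_{\ell_1},\dots,T_{\ell_q})\|_F^2\le\mu^2\,t^{Ct}s^{-L}B^{L-q}.$$

*Under Prior I, the same bound also holds with $B^{L/2}$ in place of $B^{L-q}$.*

**PROOF.** The left side equals $s^{-L}\sum_{e_1,\dots,e_q}\operatorname{cum}(Y_0,\dots,Y_q)^2$.

Different rows are independent. A term therefore vanishes unless merging the vertices within each row makes the hypergraph connected. In that case the vertices occupy at most $v-\gamma+1$ rows, two of which are the fixed rows of $i$ and $j$.

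Fix $v$ and $\gamma$. There are at most $t^{2t}$ ways to specify which positions hold the same feature and which features share a row. There are at most $s^{v-\gamma-1}$ choices of rows and $N^{v-2}$ choices of columns. By Lemma B.2, these terms sum to at most

$$t^{Ct}K^2N^{-2v}s^{v-\gamma-1}N^{v-2}=t^{Ct}\mu^2(s/N)^{v-2}s^{1-\gamma}.$$

Counting vertices component by component gives $v-2\le L-q+\gamma-1$. Since $1\le B\le s$, the first bound follows.

Under Prior I, flipping one sign shows that the cumulant vanishes unless every vertex other than $i,j$ occurs an even number of times. Hence $v-2\le L/2$, which gives the second bound. □

**PROOF OF THEOREM 5.2.**

*Step 1: a product bound.* We choose a function $\phi$ such that

$$\|\operatorname{cum}(w,T_{\ell_1},\dots,T_{\ell_q})\|_F^2\le\mu^2t^{Ct}\prod_{b=1}^q\phi(\ell_b)^{-1}, \tag{8}$$

$$K^{r_\ell}\phi(\ell)\ge n^*,\qquad\phi(\ell+1)\ge h\,\phi(\ell),\quad\text{where }h=\min(K,s). \tag{9}$$

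Under Prior II, $T_1$ is deterministic. Cumulants containing it vanish, so we consider only $\ell\ge2$. Take $\phi(\ell)=sh^{\ell-1}$. Then (8) is Lemma B.3, and (9) follows from $n^*=n_2$.

Under Prior I we have $n^*=n_1$ and $B\le2\max(1,s^2/p)$. If $s<\sqrt p$, take $\phi(\ell)=s^\ell$.

If $s\ge\sqrt p$, take $\phi(\ell)=p\beta^{\ell-2}$. The two bounds of Lemma B.3 give (8) for $\beta=p/s$ and for $\beta=\sqrt p$. The right side of (8) is monotone in $\beta$, so (8) holds for every $\beta$ between them. Choose

$$\beta=\min\{\sqrt p,\ K^{r_1}p/n_1\}.$$

Since $n_1\le K^{r_1}s$, we have $\beta\ge p/s\ge K$. The first inequality in (9) is immediate for $\ell=1$. For $\ell\ge2$ it follows from (2) if $\beta=\sqrt p$. Otherwise

$$K^{r_\ell}p\beta^{\ell-2}\ge(K^\rho p)^{\ell-1}/n_1^{\ell-2}\ge n_1.$$

*Step 2: expansion of the covariance.* Let $\Phi_A$ be the formal moment generating series of $Z$ given $A$, in variables $(\omega_i,\theta_i)_{i\le n}$. By (4), $\Phi_A=\Phi_0e^{R_A}$, where $\Phi_0$ does not depend on $A$ and

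$$R_A=\sum_{\nu,\ell\ge1}\frac{\kappa_{\nu,\ell}}{K^{\nu/2}\,\nu!\,\ell!}\sum_{i=1}^n\omega_i^\nu\langle T_\ell,\theta_i^{\otimes\ell}\rangle.$$

Put $\Phi=E\Phi_A$, and define the formal series

$$U=\frac{E[w\Phi_A]}{\Phi}=\sum_{q\ge0}\frac1{q!}\operatorname{cum}(w,\underbrace{R_A,\dots,R_A}_{q}).$$

For any polynomial $f$, Taylor's formula gives $E[f(Z)\mid A]=(\Phi_A(\partial)f)(0)$. Therefore

$$E[wf(Z)]=(\Phi(\partial)U(\partial)f)(0)=E\big[(U(\partial)f)(Z)\big].$$

Only finitely many terms act on $f$, so no convergence is needed.

The term $q=0$ is $Ew\,Ef$. Every other term is indexed by pairs $(\nu_b,\ell_b)_{b\le q}$ with $k=\sum_b(\nu_b+\ell_b)\le D$. It has the form

$$\frac1{q!}\prod_b\frac{\kappa_{\nu_b,\ell_b}}{K^{\nu_b/2}\,\nu_b!\,\ell_b!}\ \big\langle\mathcal T,E\nabla^kf(Z)\big\rangle.$$

Here $\mathcal T$ consists of $n^q$ copies of $\operatorname{cum}(w,T_{\ell_1},\dots,T_{\ell_q})$, one for each sequence of sample indices. These copies occupy disjoint entries, so $\|\mathcal T\|_F^2$ is $n^q$ times the left side of (8).

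*Step 3: summation.* For $\nu+\ell\le D$, the moment-cumulant formula and (6) give $|\kappa_{\nu,\ell}|\le D^{O(\nu+\ell)}$. Also $t^{Ct}\le D^{O(L)}$, because $t=L+2\le\min(3L,D^2)$. Apply Lemma B.1 to $f-Ef$ and use (8). For a constant $C_1$,

$$|\operatorname{Cov}(f,w)|\le\mu\sqrt{\operatorname{Var}f}\,(e^{\Xi}-1),\qquad\Xi=\sum_{\kappa_{\nu,\ell}\ne0}D^{C_1(\nu+\ell)}\sqrt{\frac n{K^\nu\phi(\ell)}}.$$

The sum is over $\nu,\ell\ge1$, with $\ell\ge2$ under Prior II.

For a pair in this sum, put $\ell_0=\min(\ell,m)$ and $\nu_0=r_{\ell_0}$. Then $\nu\ge\nu_0$, and (9) gives

$$K^\nu\phi(\ell)\ge n^*h^{(\nu-\nu_0)+(\ell-\ell_0)}.$$

There are at most $m$ pairs $(\nu_0,\ell_0)$, and they depend only on $\sigma$. If $\sqrt h\ge2D^{C_1}$, summing two geometric series yields

$$\Xi\le D^{C_2}\sqrt{n/n^*}$$

for a constant $C_2$. With $C$ large enough, the hypothesis gives $\Xi\le1/(2D)$. Hence $e^\Xi-1\le1/D$.

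Finally, $E(f-w)^2\ge\operatorname{Var}w-\mu^2/D^2$. For the indicator, $\mu\le1/K\le1/2$ gives $\mu^2\le\operatorname{Var}w$. □

## C. PROOFS FOR SECTIONS 5.3 AND 5.4

**PROOF OF THEOREM 5.3.** (a) If $K\le\sqrt p$, then $n^\circ$ is $n^*$ evaluated at $s=p/K\ge\sqrt p$. Run Algorithm 1 with this $s$ and stop at $\hat W$. Case 1 does not occur. In case 2 omit the screening. We still have $d=p=Ks$ and $\|\hat T_1\|^2=O(K+p/\lambda_1)=O(K)$. The rest of the proof of (i)–(iii) uses only (C1)–(C2).

If $K>\sqrt p$, then $n^\circ=\min_{\ell\ge2}K^{r_\ell}p^{\ell/2}$. Use case 3, whose analysis holds for every $K$.

(b) We first construct a random frame $A^0$ with $k$ hidden blocks.

If $K\le\sqrt p$, take $k=K$, $s=\lfloor p/K\rfloor\ge K$, and the prior of Theorem 5.2. Here $n^*=\Theta(n^\circ)$.

If $K>\sqrt p$, take $k=s=\lfloor\sqrt{p/2}\rfloor$. Draw $k$ vectors from Prior II with $N=k$. Let the other $K-k$ vectors be fixed coordinate vectors outside the array. The proof of Theorem 5.2 still applies. The fixed vectors enter only $\Phi_0$, Lemmas B.2 and B.3 hold with $k$ in place of $K$, and we take $\phi(\ell)=k^\ell$ and $h=k$. The resulting threshold $\min_{\ell\ge2}K^{r_\ell}k^\ell$ is again $\Theta(n^\circ)$. Since $k=\Omega(\sqrt K)$, the condition on $D$ holds after increasing $C$.

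In both cases let $W'=\sum_{j\le k}a_ja_j^T$ and $\mu=k/N^2$, and write $\|F\|^2=E\|F\|_F^2$. For features in different rows, the covariance bound gives

$$|E[F_{ij}W'_{ij}]|\le(2\mu/s)\|F_{ij}\|_2.$$

There are at most $(sN)^2$ such entries, and all other off-diagonal entries of $W'$ vanish. The diagonal of $W'$ has Euclidean norm $\sqrt{k/s}\le1$. By the Cauchy–Schwarz inequality,

$$E\langle F,W'\rangle\le(2\mu N+1)\|F\|\le3\|F\|. \tag{10}$$

Now let $A=OA^0$, where $O$ is an independent uniformly random orthogonal matrix. Then $A$ is a uniform frame. Rotations preserve polynomial degree, so (10) holds conditionally on $O$. By Jensen's inequality it also holds unconditionally.

The columns of $A$ are exchangeable, and the law of the data is symmetric in them. Hence

$$E\langle F,W\rangle=(K/k)E\langle F,W'\rangle\le3(K/k)\|F\|.$$

Expanding the square gives $E\|F-W\|_F^2\ge K-9K^2/k^2$. Either $k=K$ or $k^2\ge p/8$, and the claim follows. □

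**PROOF OF PROPOSITION 5.4.** Let $L\ge2$ bound the length and the entries of the sequence. Consider the map

$$\Psi(\sigma)=\big(E[\sigma^rHe_\ell]\big)_{1\le r\le L,\ 0\le\ell\le L}.$$

By Lyapunov's convexity theorem, $\mathbb R$ has a partition into $L$ sets of Gaussian measure $1/L$, over each of which $He_1,\dots,He_L$ integrate to zero. Let $\sigma_0=j$ on the $j$-th set. All coordinates of $\Psi(\sigma_0)$ with $\ell\ge1$ vanish.

The gradients of the coordinates at $\sigma_0$ are the functions $r\sigma_0^{r-1}He_\ell$, and they are linearly independent. Indeed, on each set a vanishing combination is a polynomial in $z$ that is zero on a set of positive measure. Its Hermite coefficients are then zero for each $j=1,\dots,L$, and the Vandermonde matrix $(j^{r-1})$ is invertible.

Polynomials are dense in Gaussian $L^q$ for finite $q$. We can therefore choose polynomials $u_1,\dots,u_{L(L+1)}$ such that $\tau\mapsto\Psi(\sigma_0+\sum_j\tau_ju_j)$ has invertible derivative at zero. This is a polynomial map of $\tau$, and its coefficients are continuous in $\sigma_0\in L^{2L}$. Replace $\sigma_0$ by a sufficiently close polynomial. By the inverse function theorem, the image of the perturbed map still contains a neighborhood of $\Psi(\sigma_0)$.

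The array $(\kappa_{r,\ell})_{1\le r\le L,\,0\le\ell\le L}$ is related to $\Psi$ by a triangular polynomial bijection with polynomial inverse. At $\sigma_0$ its entries with $\ell\ge1$ vanish. Hence every sufficiently small array $(\kappa_{r,\ell})_{1\le r,\ell\le L}$ comes from a polynomial.

Choose an array with the prescribed first nonzero entries, and with some nonzero entry having $\ell\ge2$. The resulting polynomial has degree at least two. Subtracting its mean changes none of these cumulants. □
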